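# Predictive regressions with an unknown intercept: the exact range of Wilks' theorem and uniform intervals of least squares length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Cai and Peng (2014) stated that a split-sample empirical likelihood ratio for the slope of a predictive regression is asymptotically chi-square whether the predictor is stationary, nearly integrated or heavy-tailed. We derive the limit of this ratio for arbitrary sequences of autoregressive roots, drifts and initial values, and give a necessary and sufficient condition for Wilks' theorem. The theorem holds well beyond its stated range, but it fails for a nearly integrated, endogenous predictor with finite variance and no drift. A change of weight makes it true uniformly over the whole parameter space. We also construct an interval whose coverage is uniformly asymptotically exact and whose length has the least squares order in every case of the original theorem. When the tail index is below two, it is a least squares interval with probability tending to one.

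*Key words and phrases:* Empirical likelihood, infinite variance, nearly integrated process, sample splitting, skew-normal distribution, uniform inference.

## 1. Introduction

Forecasts of asset returns are often based on valuation ratios, interest rates or volatility measures. The persistence and tails of such variables are hard to determine, and their shocks are correlated with the shocks to returns. A standard model is

$$
Y_t=\alpha+\beta X_{t-1}+U_t,\qquad X_t=\theta+\phi X_{t-1}+e_t,\qquad B(L)e_t=V_t,\qquad t=1,\dots,n, \tag{1}
$$

where $L$ is the lag operator and $B(z)=1-\sum_{i=1}^pb_iz^i$. The aim is a confidence interval for $\beta$ that requires no knowledge of $\phi$ or of the tails of $V_t$.

Least squares is biased in this model [Stambaugh (1999)], and near a unit root its limit involves a parameter that cannot be estimated consistently [Campbell and Yogo (2006)]. Zhu, Cai and Peng (2014), hereafter ZCP, proposed the following solution. Let $m=[n/2]$, and write $\tilde\xi_t=\xi_t-\xi_{t+m}$ for any sequence $\xi_t$. Differencing at lag $m$ removes $\alpha$, and empirical likelihood is applied to

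$$
\tilde Z_t(\beta)=(\tilde Y_t-\beta\tilde X_{t-1})\,\omega(\tilde X_{t-1}),\qquad \omega(x)=x/\sqrt{1+x^2},\qquad t=1,\dots,m. \tag{2}
$$

Their main result, Theorem 2, asserts a $\chi_1^2$ limit when $|\phi|<1$ or $\phi=1-\gamma/n$ with $\gamma\ge0$. It assumes that $U_t$ has more than two moments and that $V_t$ is attracted to a stable law. Related methods appear in Li, Li and Peng (2017) and Liu, Yang, Cai and Peng (2019).

Later work covers more kinds of predictors. The IVX method [Kostakis, Magdalinos and Stamatogiannis (2015)] was made uniform over stationary and explosive roots by Magdalinos and Petrova (2022), under a finite variance. Kasparis (2026) extended IVX to heavy-tailed and fractional predictors. These methods converge more slowly than least squares near a unit root. Cai et al. (2026) established Wilks' theorem in five persistence regimes for a known intercept. They also found that removing an unknown intercept by centering the weights can leave a first-order endogeneity effect; see the account in Hong, Seo and Seong (2026).

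Splitting the sample does not remove that effect either. Take $U_t=V_t\sim N(0,1)$, $p=0$, $\theta=0$ and $\phi=1$. Then $\tilde X_{t-1}=-(V_t+\dots+V_{t+m-1})$ contains $U_t$, and for every $m$,

$$
E\Big\{\frac1{\sqrt{2m}}\sum_{t=1}^m\tilde U_t\operatorname{sgn}(\tilde X_{t-1})\Big\}=-\frac1{\sqrt\pi}.
$$

The proof in ZCP replaces $\tilde X_{t-1}$ by a predictable component through a mean value expansion. Near a unit root the discarded component is as large as the retained one, so the sign of the weight can change for a positive fraction of the sample. That step is therefore not valid. Their Theorem 1, for a known intercept, does not use it.

This paper makes three contributions, all with only two moments for $U_t$.

- We find the limit of the ZCP statistic along arbitrary parameter sequences and determine exactly when it is $\chi_1^2$ (Theorems 1 and 2).
- We modify the weight so that Wilks' theorem holds uniformly in $(\alpha,\beta,\theta,\phi,X_0)\in\mathbb R^5$ (Theorem 3).
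- We give an interval with the same uniform validity and with the least squares rate in all the cases treated by ZCP (Theorem 4). To our knowledge, no earlier interval has both properties for all tail indices in $(0,2]$.

Section 2 states the results, and Section 3 compares them with published simulations. Section 4 concludes. The proofs are in Section 5.

## 2. Methodology and asymptotic properties

We assume the following throughout.

**(C1)** The pairs $(U_t,V_t)$ are i.i.d., with $EU_t=0$ and $0<\sigma^2=EU_t^2<\infty$. The law of $V_t$ is nondegenerate and lies in the domain of attraction of a stable law of index $\alpha^*\in(0,2]$, with norming constants $a_n$.

**(C2)** $B$ has no zero in the closed unit disc, and $e_0,\dots,e_{1-p}$ are fixed.

Random starting values independent of the later innovations, such as stationary ones, are covered by conditioning. If $\sigma_V^2=\operatorname{Var}V_t<\infty$, we take $a_n=\sigma_V\sqrt n$ and put $\rho=\operatorname{corr}(U_t,V_t)$. Otherwise $a_n/\sqrt n\to\infty$.

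The polynomial $B$ and the innovation law are fixed, while $\vartheta=(\alpha,\beta,\theta,\phi,X_0)$ may vary with $n$ in any way. The true slope is $\beta_0$. Define

$$
\tilde l_n(\beta)=-2\log\sup\Big\{\prod_{t=1}^m mp_t:\ p_t\ge0,\ \sum p_t=1,\ \sum p_t\tilde Z_t(\beta)=0\Big\},\qquad
T_n=\frac{\sum\tilde Z_t(\beta_0)}{\{\sum\tilde Z_t^2(\beta_0)\}^{1/2}}.
$$

Every parameter sequence has a subsequence along which the sign $\varsigma\in\{-1,1\}$ of $\phi$ is constant and

$$
\phi^m\to q\in[-\infty,\infty],\qquad \frac{B(\varsigma)E(X_0-X_m)}{\sigma_V\sqrt{2m}}\to\mu\in[-\infty,\infty]. \tag{3}
$$

The second limit is required only if $\sigma_V<\infty$. We call such a sequence *critical* if $\sigma_V<\infty$, $0<|q|<\infty$ and $|\mu|<\infty$.

To describe the critical limit, let $W$ be a standard Brownian motion and put

$$
M=\int_0^1|q|^{-s}dW(s),\qquad \Lambda=-\min_{0\le r\le1}\int_0^r|q|^{-s}dW(s).
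$$

Let $g$ be the density of the equal mixture of the two laws $N(\pm\mu,\frac14\int_0^1|q|^{2s}ds)$, and let $\bar G(x)=\int_x^\infty g$. Set $\kappa=1-q/2$ and

$$
H=2\bar G\Big(\Lambda+\frac q2M\Big)+\int_{-\Lambda}^{\Lambda}g\Big(\kappa a+\frac q2(\Lambda+M)\Big)\,da. \tag{4}
$$

**Theorem 1.** *Along any sequence satisfying (3), $\tilde l_n(\beta_0)=T_n^2+o_p(1)$. If the sequence is not critical, then $T_n^2\stackrel d\to\chi_1^2$. If it is critical, then*

$$
\varsigma T_n\stackrel d\to\rho\,\zeta+\sqrt{1-\rho^2}\,Z,
$$

*where $Z\sim N(0,1)$ is independent of $\zeta$, and $P(\zeta\in\cdot)=E[H\,1\{W(1)\in\cdot\}]$.*

The next theorem draws the consequences for testing. We write $\chi^2_{1,b}$ for the $b$th quantile of $\chi_1^2$.

**Theorem 2.**

(i) *Along a sequence satisfying (3), $\tilde l_n(\beta_0)$ fails to converge to $\chi_1^2$ if and only if the sequence is critical, $\rho\ne0$ and $q\ne1$.*

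(ii) *If $q=1$, then $\zeta$ has density $2\Phi'(x)\bar G(x/2)$. For $\mu=0$ this is the skew-normal density $2\Phi'(x)\Phi(-x)$.*

(iii) *For $0<b<1$, $\ \limsup_n\sup_{\vartheta:|\phi|\le1}P\{\tilde l_n(\beta_0)>\chi^2_{1,b}\}\le2(1-b)$.*

**Remark 1.** In ZCP, $\theta$ and $X_0$ are fixed and the innovations are centered. If $\phi=1-\gamma/n$, then $q=e^{-\gamma/2}$, and $\mu$ is zero or infinite according as $\theta=0$ or not. Their Theorem 2 is thus false exactly when $\gamma>0$, $\theta=0$, $\sigma_V<\infty$ and $\rho\neq0$. It is true in all their other cases, and it extends to mildly integrated, mildly explosive and explosive roots of either sign.

**Remark 2.** At an exact unit root the chi-square limit survives because the square of a skew-normal variable is $\chi_1^2$ [Azzalini (1985)]. One-sided inference does not survive. For $\phi=1$, $\mu=0$ and $\rho=-1$, the limit of $T_n$ is the maximum of two independent standard normal variables. The two one-sided 5% tests then have sizes 9.75% and 0.25%.

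The failure comes from the different limits of $\omega$ at $\pm\infty$, so we make these limits equal. Choose $k_n\to\infty$ with $k_n=o(\sqrt n)$. Let $l_n^*(\beta)$ be $\tilde l_n(\beta)$ with $\omega$ in (2) replaced by

$$
\omega_n(x)=\omega(x)\,\omega(x+k_n).
$$

**Theorem 3.** $\ \sup_{\vartheta\in\mathbb R^5}\sup_x\big|P\{l_n^*(\beta_0)\le x\}-P(\chi_1^2\le x)\big|\to0.$

For a stationary predictor, $\omega_n$ acts like $\omega$. For a nearly integrated one it acts like the constant 1, which gives the grouping instrument of Wald (1940). Breitung and Demetrescu (2015) combine instruments in a similar spirit.

Splitting and bounded weights both lose information, and our second method uses neither. Let $\mathbf x=(X_0,\dots,X_{n-1})'$ and $\mathbf Y=(Y_1,\dots,Y_n)'$, and let $\Pi$ be the projection that subtracts the sample mean. Put

$$
S_n=\|\Pi\mathbf x\|,\qquad \mathbf w=\Pi\mathbf x/S_n,\qquad v_t=\sqrt{2/n}\,\cos\{\pi(t-\tfrac12)/n\},\qquad R_n^2=\sum_{t=2}^n(X_t-X_{t-2})^2 .
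$$

Both $\mathbf w$ and $\mathbf v$ are unit vectors orthogonal to constants. Choose $\ell_n\to\infty$ with $\ell_n=o(\log n)$, and define

$$
\lambda_n=\min\Big\{1,\ \frac{1+|\log(S_n/n)|+|\log(R_n/\sqrt n)|}{\ell_n}\Big\},\qquad
Q_n(\mathbf u)=\max\{\lambda_n|\mathbf w'\mathbf u|,\ (1-\lambda_n)|\mathbf v'\mathbf u|\}.
$$

Draw the entries of $\mathbf U^*$ independently from the least squares residuals of $Y_t$ on $(1,X_{t-1})$. Let $\hat c_b$ be the conditional $b$th quantile of $Q_n(\mathbf U^*)$, with $\mathbf w$ and $\lambda_n$ held fixed. Our confidence set is

$$
I_b=\{\beta:\ Q_n(\mathbf Y-\beta\mathbf x)\le\hat c_b\}.
$$

It is the intersection of two intervals. When $\lambda_n=1$, it is the least squares interval $\hat\beta_{\rm LSE}\pm\hat c_b/S_n$.

**Theorem 4.** *Suppose also that $U_t$ has a continuous distribution. Fix $b,\delta\in(0,1)$ and $\gamma\in\mathbb R$.*

(i) $\sup_{\vartheta\in\mathbb R^5}|P(\beta_0\in I_b)-b|\to0$.

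(ii) *The length satisfies $|I_b|=O_p(\ell_n/S_n)$ uniformly in $\vartheta\in\mathbb R^5$.*

(iii) *We have $P(\lambda_n=1)\to1$ and $|I_b|=O_p(1/S_n)$ in each of these cases:*

- (a) *$\alpha^*<2$, for any parameter sequence;*
- (b) *$|\phi|\ge1+n^{-\delta}$;*
- (c) *$\alpha^*=2$, $|\phi|\le1-n^{-\delta}$, and $\max_{t\le n}|EX_t|$ is bounded;*
- (d) *$\alpha^*=2$, $EV_t=0$, $\phi=1-\gamma/n$, and $X_0$ and $\theta\ne0$ are fixed.*

*In these cases $\hat c_b^2\stackrel p\to\sigma^2\chi^2_{1,b}$ if $\max_t|w_t|\stackrel p\to0$ or if $U_t$ is normal.*

(iv) *If $\alpha^*=2$, $\phi=1-\gamma/n$ and $\max_{t\le n}|EX_t|$ is bounded, then $|I_b|=O_p(1/S_n)$.*

**Remark 3.** Parts (iii) and (iv) include every case considered by ZCP. The benchmark $1/S_n$ is the natural one. If $U_t$ is normal and independent of $V_t$, then $\mathbf x$ is ancillary for $\beta$, and the classical least squares interval is conditionally most accurate unbiased.

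For comparison, take a stationary predictor with finite variance. The estimator defined by (2) has asymptotic variance

$$
\frac{4\sigma^2E\omega^2(\tilde X)}{n\{E\tilde X\omega(\tilde X)\}^2}\ \ge\ \frac{2\sigma^2}{n\operatorname{Var}X},
$$

which is at least twice that of least squares. For a stationary predictor with $1<\alpha^*<2$, its error is of order $n^{-1/2}$, whereas $|I_b|=O_p(n^{-1/\alpha^*+o(1)})$.

**Remark 4.** The components of $I_b$ have precedents. Trigonometric instruments are used by Breitung and Demetrescu (2015). Switching to least squares away from the unit root is used by Elliott, Müller and Watson (2015) and Harvey, Leybourne and Taylor (2021). The resampling scheme is that of Freedman (1981); see Cavaliere, Georgiev and Taylor (2016) for related schemes under an infinite variance. What is new is that the coverage stays exact through all transitions between regimes, for every tail index.

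## 3. The Monte Carlo evidence revisited

We report no new simulations, but those of ZCP provide a check. The table below reproduces from their Table 2 the rejection frequencies of the nominal 10% split-sample test, for $n=300$, $\theta=0$ and $b_1=0$. The Monte Carlo standard error is 0.003.

| Innovations | $\phi=0.9$ ($\phi^m\approx0$) | $\phi=0.99$ ($\phi^m\approx0.22$) | $\phi=1$ |
|---|---|---|---|
| finite variance, $\rho=-0.75$ | 0.1048 | **0.0869** | 0.1051 |
| $\alpha^*=1.5$ | 0.1087 | 0.1055 | 0.1072 |
| $\alpha^*=0.5$ | 0.1031 | 0.1012 | 0.0989 |

Only the bold entry corresponds to a case in which Theorem 2 rules out the chi-square limit. It is also the only entry significantly below 0.1, by more than four standard errors. With $b_1=-0.5$ the same entry is 0.0885. The direction agrees with (11) below, which shows that for $0<q<1$ the large exponential moments of $|\zeta|$ are smaller than those of $|Z|$.

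## 4. Conclusion

Differencing at a long lag makes the weights depend on current and future errors. We have found the exact effect of this dependence on the empirical likelihood ratio, removed it by a change of weight, and given a uniformly valid interval that recovers the precision of least squares.

The results concern one predictor and i.i.d. errors, and uniformity is over $\vartheta$ for a fixed innovation law. Outside the cases in Theorem 4(iii) and (iv), we prove the least squares order only up to the factor $\ell_n$, which may grow arbitrarily slowly. The finite-sample choice of $k_n$, $\ell_n$ and the units of $X_t$ remains to be studied.

## 5. Proofs

Uniform statements are proved along arbitrary parameter sequences, and we pass to subsequences freely. Constants $c,C>0$ do not depend on $n$. We write $\xi_n\gtrsim_p\tau_n$ if $\tau_n/\xi_n=O_p(1)$, and $\xi_n\asymp_p\tau_n$ if also $\xi_n=O_p(\tau_n)$. The concentration function is $\mathcal L(\xi;x)=\sup_yP(y\le\xi\le y+x)$.

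**Lemma 1.**

(i) *If at least $k$ of the numbers $|\gamma_i|$ are at least $\gamma>0$, then $\mathcal L(\sum\gamma_iV_i;x)\le C(1+x/\gamma)/a_k$.*

(ii) *If $k\to\infty$ and $|\gamma_i|\le Ce^{-i/k}$, then a finite sum $\sum\gamma_iV_i$ equals a constant plus $O_p(a_k)$.*

*Proof.* Let $\varphi$ be the characteristic function of $V_1$.

(i) We may take $\gamma=1$ and $l=[k/2]\ge1$. Let $\Sigma$ be a sum of $l$ independent copies of $V_1-V_2$. The local limit theorems of Gnedenko and Stone give $\mathcal L(\Sigma;1)\le C/a_k$. For any $\xi$ with characteristic function $\varphi_\xi$, we have $\mathcal L(\xi;1)\le C\int_{-1}^1|\varphi_\xi|$, and the reverse bound holds up to a constant if $\varphi_\xi\ge0$ [Esseen (1968)]. By Hölder's inequality,

$$
\mathcal L\Big(\sum\gamma_iV_i;1\Big)\le C\max_{|\gamma_i|\ge1}\int_{-1}^1|\varphi(\gamma_iu)|^{2l}du\le C\max_{|\gamma_i|\ge1}\mathcal L(\gamma_i\Sigma;1)\le C/a_k .
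$$

Now cover an interval of length $x$ by unit intervals.

(ii) The function $1-|\varphi|^2$ is regularly varying at zero with index $\alpha^*$, and is of order $1/k$ at $1/a_k$ [Ibragimov and Linnik (1971), Section 2.6]. By Potter's bound, for $|u|\le1$,

$$
1-\prod_i|\varphi(\gamma_iu/a_k)|^2\le Ck^{-1}\sum_i|\gamma_iu|^{\alpha^*/2}\le C|u|^{\alpha^*/2}.
$$

So the symmetrized sum is $O_p(a_k)$, and hence so is the sum centered at its median. ∎

Next we describe the predictor. Write $1/B(z)=\sum\psi_kz^k$, and choose $\eta\in(0,1)$ so that $B$ has no zero in $|z|\le1/\eta$. Then $|\psi_k|\le C\eta^k$. The coefficient of $V_{t-i}$ in $X_t$ is $c_i=\sum_{k\le i}\psi_k\phi^{i-k}$, with $c_i=0$ for $i<0$. Define the memory length

$$
h=\min\{m,\lceil1/|\log|\phi||\rceil\},
$$

with $h=1$ if $\phi=0$. Thus $e^{-1}\le|\phi|^i\le e$ for $0\le i<h$.

Suppose $|\phi|\ge(1+\eta)/2$. Then $\psi=1/B(1/\phi)$ lies between two positive constants, and

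$$
c_i=\psi\phi^i+O(\eta^i),\qquad i\ge0. \tag{5}
$$

Let $e_{t+k|t}$ be the value of $e_{t+k}$ when the innovations after time $t$ are set to zero. The process $X_t^\circ=X_t+\sum_{k\ge1}\phi^{-k}e_{t+k|t}$ satisfies $X_t^\circ=\theta+\phi X_{t-1}^\circ+\psi V_t$. Put

$$
A_s=X_s^\circ-X_{s+m}^\circ,\qquad D_{s,t}=\sum_{j=s+1}^tc_{t-j}\tilde V_j .
$$

Iterating $\tilde X_t=\phi\tilde X_{t-1}+\tilde e_t$ gives

$$
|\tilde X_t-\phi^{t-s}A_s-D_{s,t}|\le C\eta^{t-s}\sum_{0\le i<p}|\tilde e_{s-i}|,\qquad s\le t\le m. \tag{6}
$$

The last sum is $O_p(1)$, because $\sup_tE|e_t|^\delta<\infty$ for $0<\delta<\min(1,\alpha^*)$.

Let $m_1=[m/2]$, and split $\{1,\dots,m\}$ into the blocks $\mathcal B_0=(0,m_1]$ and $\mathcal B_{m_1}=(m_1,m]$. For $s\in\{0,m_1\}$, define

$$
F_s(a;f)=m^{-1/2}\sum_{t\in\mathcal B_s}\tilde U_tf(\phi^{t-1-s}a+D_{s,t-1}).
$$

For fixed $a$ this is a martingale sum. If $f=f_n$ has a bounded Lipschitz constant, then (6) gives

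$$
m^{-1/2}\sum_{t=1}^m\tilde U_tf(\tilde X_{t-1})=F_0(A_0;f)+F_{m_1}(A_{m_1};f)+o_p(1). \tag{7}
$$

All dependence on future errors is now carried by $A_s$. The following lemma controls it.

**Lemma 2.** *Let $|\phi|\to1$. Let $F$ be a continuously differentiable random function determined by the innovations at times $t$ and $t+m$, $t\in\mathcal B_s$. For every interval $\mathcal I$,*

$$
E[F(A_s)^2\,1\{A_s\in\mathcal I\}]\le\frac C{a_h}\int_{\mathcal I+[-1,1]}E\{F(a)^2+F'(a)^2\}\,da .
$$

*Proof.* The variables $V_{s+m-i}$, $0\le i<\min(h,m_1)$, are not among the innovations that determine $F$. They enter $A_s$ with coefficients $-\psi\phi^i$. By Lemma 1(i), given $F$, the variable $A_s$ lies in any unit interval with probability at most $C/a_h$. On a unit interval, $\sup F^2\le2\int(F^2+F'^2)$. Sum over the intervals $[j,j+1]$, $j\in\mathbb Z$, that meet $\mathcal I$. ∎

The next lemma is a coupling form of the asymptotic independence between Gaussian and heavy-tailed sums [Resnick and Greenwood (1979)].

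**Lemma 3.** *If $EV_t^2=\infty$, then for each $n$ there are i.i.d. vectors $(U_t,V_t,U_t^\dagger,V_t^\dagger)$ with $U_t^\dagger$ independent of $V_t^\dagger$, such that $U_t-U_t^\dagger$ and $V_t-V_t^\dagger$ are centered and have variances $o(1)$ and $o(a_n^2/n)$, respectively.*

*Proof.* Let $K\to\infty$ with $K^2=o(a_n^2/n)$. Let $(u_K,v_K)$ be the mean of $(U_t,V_t)$ given $|V_t|\le K$. If $|V_t|\le K$, put $(U_t^\dagger,V_t^\dagger)=(U_t-u_K,v_K)$. Otherwise put $(U_t^\dagger,V_t^\dagger)=(U_t^\sharp-u_K,V_t)$, where $U_t^\sharp$ is an independent draw from the law of $U_t$ given $|V_t|\le K$.

The conditional law of $U_t^\dagger$ does not depend on $V_t^\dagger$. Moreover $|V_t-V_t^\dagger|\le2K$, $u_K\to0$ and $E[U_t^2\,1\{|V_t|>K\}]\to0$. ∎

**Proof of Theorems 1 and 3.** Let $f$ denote $\omega$ or $\omega_n$. In both cases $|f|\le1$, $|f'|\le2$ and

$$
|f(x)-\operatorname{sgn}f(x)|\le C/\{1+\operatorname{dist}(x,\{0,-k_n\})^2\}. \tag{8}
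$$

Put $Z_t=\tilde U_tf(\tilde X_{t-1})$, so that $\max_t|Z_t|=o_p(\sqrt m)$. We show below that $\sum Z_t=O_p(\sqrt m)$ and $\sum Z_t^2\asymp_pm$. Under these three conditions, the usual expansion [Owen (2001), Chapter 11] shows that the empirical likelihood statistic equals $(\sum Z_t)^2/\sum Z_t^2+o_p(1)$.

Suppose for the moment that $|\phi|\to1$. Then $h\to\infty$, and (5) and Lemma 1(i) give

$$
\mathcal L(\tilde X_t;x)\le C(1+x)/a_h,\qquad \mathcal L(D_{s,t};x)\le C(1+x)/a_h\quad\text{if }t-s\ge h. \tag{9}
$$

The first bound holds for all $0\le t\le m$. With (8) it yields $m^{-1}\sum\{1-f^2(\tilde X_{t-1})\}\stackrel p\to0$. By uniform integrability, $m^{-1}\sum Z_t^2\stackrel p\to2\sigma^2$.

*Case 1: $\phi$ converges to a point of $(-1,1)$.* Here $\tilde X_0=d+O_p(1)$ for constants $d=d_n$. Hence, for some $\eta_1<1$,

$$
\max_t\eta_1^{-t}|\tilde X_t-\phi^td-D_{0,t}|=O_p(1).
$$

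We may therefore replace the weights by the predictable weights $f_t=f(\phi^{t-1}d+D_{0,t-1})$.

Truncating $D_{0,t}$ at a large lag approximates $f_t$ uniformly in $L^1$ by a finitely dependent array. So $m^{-1}\sum(f_t^2-Ef_t^2)\stackrel p\to0$. Since $\tilde V_1$ is nondegenerate, $\inf_xEf^2(x+\tilde V_1)\ge c$ for large $n$. The martingale central limit theorem and law of large numbers [Hall and Heyde (1980)] now give the $\chi_1^2$ limit.

*Case 2: $|\phi|\to1$ and $q=0$.* Now $h=o(m)$, and Lemma 1(ii) gives $A_s=d_s+O_p(a_h)$ for constants $d_s$. Put $F(a)=F_s(a;f)-F_s(d_s;f)$ and fix $R>0$.

If $|a-d_s|\le Ra_h+1$ and $t-s>\varepsilon m$, the two arguments of $f$ in the $t$th term differ by $o(a_h)$. By (8) and (9), $EF(a)^2\to0$ uniformly over such $a$. Also

$$
EF'(a)^2\le Cm^{-1}\sum_{i\ge0}\phi^{2i}=O(h/m)\to0 .
$$

Since $R$ is arbitrary, Lemma 2 gives $F(A_s)\stackrel p\to0$. We may thus replace $A_s$ by $d_s$ in (7). The resulting weights are predictable, and their average square tends to one by (9). Hence $m^{-1/2}\sum Z_t\stackrel d\to N(0,2\sigma^2)$.

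*Case 3: $q\ne0$ and $|A_0|/a_m\stackrel p\to\infty$.* We have

$$
\phi^{-t}D_{0,t}=\sum_k\psi_k\phi^{-k}\sum_{1\le j\le t-k}\phi^{-j}\tilde V_j .
$$

Lévy's inequality and Lemma 1(ii) give $\max_t|\phi^{-t}D_{0,t}|=O_p(a_m)$. By (6), $\tilde X_t=\phi^tA_0\{1+o_p(1)\}$ uniformly in $t$, and so $\min_t|\tilde X_t|/\sqrt m\stackrel p\to\infty$. Up to a uniform error $o_p(1/m)$, we then have $\omega(\tilde X_t)=\varsigma^t\operatorname{sgn}A_0$ and $\omega_n(\tilde X_t)=1$. The sign of $A_0$ disappears on squaring, and the limit is $\chi_1^2$.

Case 3 includes $|q|=\infty$, by Lemma 1(i), because $V_1,\dots,V_{m_1}$ enter $A_0$ with coefficients of modulus at least $\psi|\phi|^{m/2}$. If $0<|q|<\infty$, then $A_0$ is a constant plus $O_p(a_m)$. One case therefore remains.

*Case 4: $0<|q|<\infty$ and $A_0=O_p(a_m)$.* When $\sigma_V<\infty$ this is exactly the critical case, since $EA_0=E(X_0-X_m)+O(1)$. Here $h\asymp m$, and $|\phi|^t\asymp1$ for $t\le m$. For any smooth function $\Delta$, Lemma 2, the martingale isometry and a change of variable give

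$$
EF_s(A_s;\Delta)^2\le Ca_m^{-1}\int(\Delta^2+\Delta'^2). \tag{10}
$$

For $\Delta=\omega_n-1$ the right side is $O(k_n/a_m)=o(1)$. By (7), $\sum\tilde U_t\omega_n(\tilde X_{t-1})=\sum\tilde U_t+o_p(\sqrt m)$. This completes the proof of Theorem 3. For the weight $\omega$ we need three more steps.

*Step 1: smoothing.* Put $s_n=\sqrt2\,\psi a_m$ and $\Delta(x)=\omega(x)-\omega(x/(\varepsilon s_n))$. The right side of (10) is then at most $C\varepsilon+o(1)$. Let $J_{n,t}=\phi^{-t}D_{0,t}/s_n$ and

$$
\Gamma_{n,\varepsilon}(a)=\frac1{\sigma\sqrt{2m}}\sum_{t=1}^m\varsigma^t\tilde U_t\,\omega\big(|\phi|^{t-1}(a+J_{n,t-1})/\varepsilon\big).
$$

By (6), (7) and the oddness of $\omega$, the difference $\varsigma T_n-\Gamma_{n,\varepsilon}(A_0/s_n)$ tends to zero in probability as $n\to\infty$ and then $\varepsilon\to0$.

By (5), $J_{n,t}=(\sqrt2a_m)^{-1}\sum_{j\le t}|\phi|^{-j}\varsigma^j\tilde V_j+o_p(1)$ for every sequence $t=t_n\le m$. The pairs $\varsigma^j(\tilde U_j,\tilde V_j)$ are i.i.d. and symmetric. So along a subsequence, in finite-dimensional distributions,

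$$
\Big(\frac1{\sigma\sqrt{2m}}\sum_{t\le mr}\varsigma^t\tilde U_t,\ J_{n,[mr]},\ \frac{A_0}{s_n}\Big)\to(W_U(r),J(r),A).
$$

Here $W_U$ is a standard Brownian motion, and $J$ is the integral of $|q|^{-s}$ against a symmetric stable Lévy process.

Freeze the integrand of $\Gamma_{n,\varepsilon}(a)$ on a fine time grid. The error is small in $L^2$, by the martingale isometry and the stochastic continuity of $J$. Hence the finite-dimensional distributions of $\Gamma_{n,\varepsilon}$ converge, jointly with $A_0/s_n$, to those of

$$
\Gamma_\varepsilon(a)=\int_0^1\omega\big(|q|^r(a+J(r))/\varepsilon\big)\,dW_U(r).
$$

The bound $E\{\Gamma_{n,\varepsilon}(a)-\Gamma_{n,\varepsilon}(a')\}^2\le C_\varepsilon(a-a')^2$ gives tightness on compact sets. Therefore $\Gamma_{n,\varepsilon}(A_0/s_n)\stackrel d\to\Gamma_\varepsilon(A)$.

*Step 2: letting $\varepsilon\to0$.* Suppose $EV_t^2=\infty$. By Lemma 3, $W_U$ is independent of $(J,A)$. By (6) and (9), $P\{A+J(r)=0\}=0$ for each $r$. Given $(J,A)$, the variable $\Gamma_\varepsilon(A)$ is thus centered normal with variance tending to one. So $T_n\stackrel d\to N(0,1)$.

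Suppose $EV_t^2<\infty$. Then $J(r)=\int_0^r|q|^{-s}dW$ and $W_U=\rho W+\sqrt{1-\rho^2}\,W^\perp$ for independent Brownian motions $W$ and $W^\perp$. We have

$$
A_0-EA_0=-\psi\phi^m\sum_{j\le m}\phi^{-j}(V_j-EV_j).
$$

Write $2V_j=\tilde V_j+(V_j+V_{j+m})$. The second term is uncorrelated with $(\tilde U_j,\tilde V_j)$. Hence

$$
A=N-\tfrac q2J(1),\qquad N\sim N\Big(\mu,\tfrac14\int_0^1|q|^{2s}ds\Big),
$$

with $N$ independent of $(W,W^\perp)$. Given $(W,W^\perp)$, the variable $A$ has the bounded density $a\mapsto g_0(a+qJ(1)/2)$, where $g_0$ is the density of $N$.

For each $a$, $\Gamma_\varepsilon(a)\to\Gamma(a)=\int_0^1\operatorname{sgn}(a+J)\,dW_U$ in $L^2$, with second moments at most one. Take versions jointly measurable in $a$. The bounded conditional density then gives $\Gamma_\varepsilon(A)\stackrel p\to\Gamma(A)$.

Put $W^a(r)=\int_0^r\operatorname{sgn}(a+J)\,dW$ and $\zeta=W^a(1)|_{a=A}$. The integral against $W^\perp$ is standard normal given $(W,N)$. So $\Gamma(A)=\rho\zeta+\sqrt{1-\rho^2}Z$ with $Z$ independent of $\zeta$.

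*Step 3: the law of $\zeta$.* For bounded measurable $\Psi$, the conditional density and the symmetry $(a,W)\mapsto(-a,-W)$ give

$$
E\Psi(\zeta)=2\int_0^\infty E\big[\Psi(W^a(1))\,g(\kappa a+\tfrac q2y_a)\big]\,da,\qquad y_a=a+J(1).
$$

For $q=1$ and $\mu=0$, this change of measure is Shepp's (1966) formula for the Slepian process; see Pitman and Tang (2015), equation (4.2).

For fixed $a>0$, $W^a$ is a standard Brownian motion. Let $M$ and $\Lambda$ be computed from $W^a$. Tanaka's formula and Skorokhod's reflection lemma give $|y_a|=a+M+(\Lambda-a)^+$, and $a+J$ reaches zero by time one if and only if $a\le\Lambda$.

If $a>\Lambda$, then $y_a=a+M$. If $a<\Lambda$, reflect $W$ after the first zero of $a+J$. This preserves the law of $W$, leaves $W^a$ unchanged and reverses the sign of $y_a$. So given $W^a$, $y_a=\pm(\Lambda+M)$ with equal probabilities.

The law of $W^a$ does not depend on $a$. By Fubini's theorem, $E\Psi(\zeta)$ is therefore the expectation of $\Psi(W(1))$ times

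$$
2\int_\Lambda^\infty g(a+\tfrac q2M)\,da+\sum_\pm\int_0^\Lambda g\big(\kappa a\pm\tfrac q2(\Lambda+M)\big)\,da .
$$

Since $g$ is even, this equals $H$. ∎

**Proof of Theorem 2.** For $q\ne2$, put $x_\pm=\pm\kappa\Lambda+q(\Lambda+M)/2$. Then (4) becomes

$$
H=2\bar G(x_+)+\kappa^{-1}\{\bar G(x_-)-\bar G(x_+)\}.
$$

If $q\le1$, then $\kappa\ge1/2$ and $x_-\le x_+$, so $H\le2\bar G(x_-)\le2$. With Theorem 1 this proves (iii).

If $q=1$, then $M=W(1)$ and $H=2\bar G(W(1)/2)$, which proves (ii). Because $\bar G(x)+\bar G(-x)=1$, the variable $|\zeta|$ then has the law of $|Z|$. The law of $(\rho\zeta+\sqrt{1-\rho^2}Z)^2$ depends on $\zeta$ only through $|\zeta|$, so it is $\chi_1^2$. The same holds trivially if $\rho=0$.

Conversely, suppose that $\rho\ne0$ and that the critical limit is $\chi_1^2$. Since

$$
E\cosh\{u(\rho\zeta+\sqrt{1-\rho^2}Z)\}=e^{u^2(1-\rho^2)/2}E\cosh(u\rho\zeta),
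$$

we must have $e^{-u^2/2}E\cosh(u\zeta)=1$ for all $u$. By the Cameron–Martin formula, $e^{-u^2/2}Ee^{u\zeta}=EH_u$, where $H_u$ is (4) evaluated on the path $W(r)+ur$.

- As $u\to+\infty$, $\Lambda\to0$ and $M\to\infty$ almost surely. Hence $H_u\to2\cdot1\{q<0\}$.
- As $u\to-\infty$, $\Lambda\to\infty$ and $\Lambda+M\to0$. Hence $H_u$ tends to $1/\kappa$ if $q<2$, to $\infty$ if $q=2$, and to $2+1/|\kappa|$ if $q>2$.

By bounded convergence,

$$
\lim_{u\to\infty}e^{-u^2/2}E\cosh(u\zeta)=\frac1{2-q}\qquad\text{for }0<q<2. \tag{11}
$$

For all other $q\ne0$ the limit exceeds one, by bounded convergence or, when $q=2$, by Fatou's lemma. Therefore $q=1$, which proves (i). ∎

For Theorem 4 we need one more lemma. Put $\nu=EV_1$ if $\alpha^*=2$, and $\nu=E[V_11\{|V_1|\le a_n\}]$ otherwise. Let $\mathbf V=(V_j-\nu)_{j\le n}$ and $\mathbf U=(U_t)_{t\le n}$.

**Lemma 4.** *Let $\mathbf T$ be a nonrandom matrix whose $n$ columns have norms at most $C\gamma_n$.*

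(i) $\|\mathbf T\mathbf V\|=O_p(\gamma_na_n)$.

(ii) *If at least $cn$ columns have norms at least $c\gamma_n$, then $\|\mathbf d+\mathbf T\mathbf V\|\asymp_p\|\mathbf d\|+\gamma_na_n$ for any nonrandom $\mathbf d$.*

(iii) *Let $\xi_t$ be i.i.d. centered functions of the innovations at time $t$. Suppose that every $z_t$ depends only on earlier innovations, or that every $z_t$ depends only on later ones. If $\|\mathbf z\|=O_p(\tau_n)$, then $\mathbf z'\Pi\boldsymbol\xi=O_p(\tau_n(E\xi_1^2)^{1/2})$.*

*Proof.* (i) Truncation at $a_n$ gives $V_j-\nu=V_j'+V_j''$, where the $V'_j$ are i.i.d. and centered, $nE(V_j')^2=O(a_n^2)$ and $\sum|V_j''|=O_p(a_n)$. Use second moments for the first part and the triangle inequality for the second.

(ii) In view of (i), it suffices to make $P(\|\mathbf d+\mathbf T\mathbf V\|\le\varepsilon\gamma_na_n)$ small, uniformly in $\mathbf d$. Its square is at most $P(\|\mathbf T\mathbf V^s\|\le2\varepsilon\gamma_na_n)$, where $\mathbf V^s$ is the difference of two independent copies of $\mathbf V$.

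Divide the long columns into $k$ groups of nearly equal size, with $k$ fixed. Given the $|V_j^s|$, a group contributes a sum of vectors with random signs. Its mean squared norm is at least $c^2\gamma_n^2\sum_{\rm group}(V_j^s)^2\gtrsim_p\gamma_n^2a_n^2$. By the Paley–Zygmund inequality, the squared norm exceeds half this mean with probability at least $1/12$. So for $\varepsilon=\varepsilon(k)$ small and $n$ large, each of the $k$ independent symmetric contributions has norm above $2\varepsilon\gamma_na_n$ with probability at least $1/13$.

Kleitman (1970) proved that a sum of $l$ vectors of norm greater than $r$, with independent random signs, lies in a given ball of radius $r$ with probability at most $2^{-l}\binom l{[l/2]}$. Hence $P(\|\mathbf T\mathbf V^s\|\le2\varepsilon\gamma_na_n)=O(k^{-1/2})$.

(iii) Stop the forward or backward martingale $\sum z_t\xi_t$ just before $\sum z_t^2$ exceeds $R\tau_n^2$, apply Chebyshev's inequality, and let $R\to\infty$. The correction for the mean is at most $\|\mathbf z\|\,|n^{-1/2}\sum\xi_t|$. ∎

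**Proof of Theorem 4.** Note that $Q_n(\mathbf Y-\beta_0\mathbf x)=Q_n(\mathbf U)$.

*Step 1: reduction.* For a nonrandom unit vector $\mathbf y$ and $\lambda\in[0,1]$, let $\mathcal F(\cdot\mid\mathbf y,\lambda)$ be the distribution function of $\max\{\lambda|\mathbf y'\mathbf U|,(1-\lambda)|\mathbf v'\mathbf U|\}$. We first show that these functions are uniformly equicontinuous.

Let $\pi_0(\varepsilon)=\sup_{n,\mathbf y}\mathcal L(\mathbf y'\mathbf U;\varepsilon)$. If $\max|y_t|\ge r$, the concentration is at most $\mathcal L(U_1;\varepsilon/r)$. If $\max|y_t|<r$ with $r$ small, then $\mathbf y'\mathbf U$ is close to normal. Thus $\pi_0(\varepsilon)\to0$ as $\varepsilon\to0$.

Now consider an interval $[x,x+\varepsilon]$ with $\varepsilon\le r$. If $x\le r$, its mass under $\mathcal F$ is at most $\pi_0(8r)$. If $x>r$, each term of the maximum falls in it with probability at most $\sigma^2r^2+2\pi_0(\varepsilon/r^2)$; to see this, distinguish whether its multiplier is below $r^2$ or not. Equicontinuity follows.

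Consequently, $\mathcal F$ changes uniformly little under small changes of $\mathbf y$, of $\lambda$, or of the centered error law in the $L^2$ Wasserstein metric. The residual vector is $\Pi\mathbf U-\mathbf w(\mathbf w'\mathbf U)$. If $\mathbf w'\mathbf U=O_p(1)$, its empirical law converges to the law of $U_1$ in that metric. For (i) it thus suffices to prove

$$
\mathbf w'\mathbf U=O_p(1),\qquad \mathcal F(Q_n(\mathbf U)\mid\mathbf w,\lambda_n)\stackrel d\to\text{Uniform}(0,1). \tag{12}
$$

By the same continuity and the probability integral transform, (12) holds if $\lambda_n$ is within $o_p(1)$ of a nonrandom sequence and

$$
\min_\pm\|\mathbf w\pm\mathbf w^0\|\stackrel p\to0,\qquad |\mathbf w'\mathbf U|-|\mathbf w^{0\prime}\mathbf U^0|\stackrel p\to0. \tag{13}
$$

Here $\mathbf U^0$ is $\mathbf U$ or the vector $\mathbf U^\dagger$ of Lemma 3, and $\mathbf w^0$ is a unit vector independent of $\mathbf U^0$.

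*Step 2: the order of $R_n$.* Suppose $|\phi|^n\le n^{1/3}$. Then

$$
\sum_{i\le n}(c_i-c_{i-2})^2\le C+C|\phi^2-1|\,|\phi^{2n}-1|=O(1).
$$

This follows from (5), or from the geometric decay of $c_i$ if $|\phi|<(1+\eta)/2$. Since $c_0=1$, Lemma 4(ii) gives

$$
R_n\asymp_pr_n+a_n, \tag{14}
$$

where $r_n$ is the value of $R_n$ when every $V_j$ equals $\nu$.

*Step 3: the case $y_n:=|\phi|^n\to\infty$.* Here $h=o(n)$ and $h\ge n/\log y_n$. Let $\mathbf p=(\phi^{t-1})_{t\le n}$. Solving the recursion gives

$$
\Pi\mathbf x=A\,\Pi\mathbf p+\Pi\mathbf z,\qquad A=\text{constant}+\psi\sum_{j\le n}\phi^{-j}V_j,\qquad \mathbf z=\mathbf d+\mathbf T\mathbf V,
$$

where $\mathbf d$ is nonrandom with $\|\mathbf d\|=O(1+|\nu|)=O(a_n)$, and $T_{tj}=c_{t-1-j}-\psi\phi^{t-1-j}$.

By (5), the columns of $\mathbf T$ have norms $O(\sqrt h)$ and its entries are bounded. Apply Lemma 4(i) and (iii) to its two strictly triangular parts, and the Cauchy–Schwarz inequality to its diagonal. This gives

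$$
\|\mathbf z\|+|\mathbf z'\Pi\mathbf U|=O_p(\sqrt n\,a_n).
$$

On the other hand, $\|\Pi\mathbf p\|\asymp|\phi|^{n-1}\sqrt h$. Lemma 1(i), applied to the indices $j\le n/2$, gives $|A|\gtrsim_p|\phi|^{-n/2}a_n$. Hence

$$
|A|\,\|\Pi\mathbf p\|\gtrsim_py_n^{1/3}\sqrt n\,a_n .
$$

So $S_n=|A|\,\|\Pi\mathbf p\|\{1+o_p(1)\}$, and (13) holds with $\mathbf w^0=\Pi\mathbf p/\|\Pi\mathbf p\|$ and $\mathbf U^0=\mathbf U$.

If $y_n>n^{1/3}$, then $S_n/n\gtrsim_pn^{1/9}$ and $P(\lambda_n=1)\to1$. Otherwise $h\to\infty$, and Lemma 1 gives $|A|\asymp_p|d|+a_h$ for constants $d$. With (14), this shows that $\log S_n$ and $\log R_n$ are nonrandom up to $O_p(1)$. Since $\ell_n\to\infty$, $\lambda_n$ is nonrandom up to $o_p(1)$. So (12) holds.

*Step 4: the case of bounded $|\phi|^n$.* Write $\mathbf x=\mathbf d+\mathbf z$, with $\mathbf d$ nonrandom, $\mathbf z=\mathbf C\mathbf V$ and $\mathbf C=(c_{t-1-j})$. We have

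$$
\sum_{i<n/4}c_i^2\asymp\sum_{i<n}c_i^2\asymp h,\qquad \sum_{i<n}|c_i|=O(h).
$$

A column of $\mathbf C$ with $n/4\le j\le n/2$ vanishes in its first $n/4$ coordinates. Therefore $\Pi$ retains at least a quarter of its squared norm. Lemma 4 gives

$$
S_n\asymp_p\|\Pi\mathbf d\|+\sqrt h\,a_n,\qquad \|\mathbf z\|+|\mathbf z'\Pi\mathbf U|=O_p(\sqrt h\,a_n). \tag{15}
$$

Hence $\mathbf w'\mathbf U=O_p(1)$. By (14) and (15), $\lambda_n$ is again nonrandom up to $o_p(1)$. Along subsequences, the following four subcases are exhaustive.

(A) *$\|\Pi\mathbf d\|/(\sqrt h\,a_n)\to\infty$.* By (15), (13) holds with $\mathbf w^0=\Pi\mathbf d/\|\Pi\mathbf d\|$ and $\mathbf U^0=\mathbf U$.

(B) *$EV_t^2=\infty$.* Construct $\mathbf x^\dagger$ from the $V_j^\dagger$ of Lemma 3. Then $E\|\mathbf x-\mathbf x^\dagger\|^2=o(ha_n^2)$. By Lemma 4(iii) and (15),

$$
\mathbf x'\Pi\mathbf U-\mathbf x^{\dagger\prime}\Pi\mathbf U^\dagger=(\Pi\mathbf d+\mathbf z)'\Pi(\mathbf U-\mathbf U^\dagger)+(\mathbf x-\mathbf x^\dagger)'\Pi\mathbf U^\dagger=o_p(S_n).
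$$

So (13) holds with $\mathbf w^0=\Pi\mathbf x^\dagger/\|\Pi\mathbf x^\dagger\|$ and $\mathbf U^0=\mathbf U^\dagger$.

(C) *$EV_t^2<\infty$ and $h=o(n)$.* The operator norm of $\mathbf C$ is $O(h)$. Hence $\mathbf y'\mathbf z=o_p(\sqrt{nh})$ for nonrandom unit vectors $\mathbf y$. For bounded innovations, $\operatorname{Var}\|\mathbf z\|^2=O(nh^3)$ and $Ez_t^4=O(h^2)$. By truncation in $L^2$, it follows in general that $\|\mathbf z\|^2/E\|\mathbf z\|^2\stackrel p\to1$ and that the $z_t^2/h$ are uniformly integrable. In particular, $\max|z_t|=o_p(\sqrt{nh})$.

Put $\tau^2=\|\Pi\mathbf d\|^2+E\|\mathbf z\|^2$. The preceding bounds give $S_n/\tau\stackrel p\to1$. They also allow us to replace $\mathbf w$ by the predictable vector $\mathbf w^*=(\Pi\mathbf d+\mathbf z)/\tau$, both in norm and in $\mathbf w'\mathbf U$.

Let $\mathcal E=\{t:|(\Pi\mathbf d)_t|>\varepsilon_n\tau\}$, a nonrandom set with at most $\varepsilon_n^{-2}$ elements. Let $\varepsilon_n\to0$ so slowly that $\varepsilon_n^{-2}(\max|z_t|/\tau+n^{-1/2})\stackrel p\to0$. The times in $\mathcal E$ then contribute

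$$
\Big(\tau^{-1}\sum_{t\in\mathcal E}(\Pi\mathbf d)_tU_t,\ 0\Big)+o_p(1)
$$

to $(\mathbf w^{*\prime}\mathbf U,\mathbf v'\mathbf U)$. Along a subsequence, the displayed sum converges in distribution.

Off $\mathcal E$ the weights are uniformly negligible, and along a subsequence their $2\times2$ Gram matrix converges in probability to a constant matrix. Conditionally on the innovations in $\mathcal E$, the remaining sum is still a martingale. It is therefore asymptotically normal and independent of the contribution of $\mathcal E$. If $\mathbf U$ is replaced by an independent copy, Lindeberg's theorem gives the same limit law conditionally on $\mathbf x$. This proves (12).

(D) *$EV_t^2<\infty$, $h\asymp n$ and $\|\Pi\mathbf d\|=O(n)$.* Here $S_n\asymp_pn$. Uniformly in $t\le n$, we have $EX_t=X_0+\theta^*\sum_{i<t}\phi^i+O(1)$ for constants $\theta^*=\theta_n^*$. The bound on $\|\Pi\mathbf d\|$ forces $\theta^*=O(n^{-1/2})$ if $\phi\to1$, and $\theta^*=O(n^{1/2})$ if $\phi\to-1$. In the latter case $1+\phi=O(1/n)$. In both cases,

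$$
E(X_t-X_{t-2})=\theta^*\phi^{t-2}(1+\phi)+O(1)=O(1).
$$

By (14), $R_n\asymp_p\sqrt n$, and so $\lambda_n\stackrel p\to0$. Then $Q_n(\mathbf U)=|\mathbf v'\mathbf U|+o_p(1)$, and $\mathcal F(\cdot\mid\mathbf w,\lambda_n)$ approaches the distribution function of $|\mathbf v'\mathbf U|$. This proves (12) and completes (i).

*Step 5: lengths.* Chebyshev's inequality gives $\hat c_b=O_p(1)$. By the definition of $I_b$,

$$
|I_b|\le2\hat c_b\big/\max\{\lambda_nS_n,\ (1-\lambda_n)|\mathbf v'\mathbf x|\}. \tag{16}
$$

Since $\lambda_n\ge1/\ell_n$ for large $n$, this proves (ii).

For (iii), Step 3 gives $P(\lambda_n=1)\to1$ whenever $|\phi|^n>n^{1/3}$, which includes (b). In the rest of (a), (14) gives $R_n/\sqrt n\gtrsim_pn^c$. By (15), $S_n=O_p(n^{(1+\delta)/2+o(1)})$ in (c), and $S_n\asymp_pn^{3/2}$ in (d). As $\ell_n=o(\log n)$, each case yields $P(\lambda_n=1)\to1$, and (16) bounds the length. The limit of $\hat c_b$ follows from Step 1, because $\mathbf y'\mathbf U$ is asymptotically $N(0,\sigma^2)$ when $\max|y_t|\to0$, and exactly so for normal errors.

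For (iv), the coefficient of $V_j$ in $\mathbf v'\mathbf x$ is $\sum_{t>j}v_tc_{t-1-j}$. For $n/2\le j\le3n/4$, every $v_t$ in this sum is negative, and (5) shows that the coefficient is at most $-c\sqrt n$. Lemma 1(i) and (15) give

$$
|\mathbf v'\mathbf x|\gtrsim_p\sqrt n\,a_n\asymp_pS_n .
$$

Since $S_n\ge|\mathbf v'\mathbf x|$, the maximum in (16) is at least $|\mathbf v'\mathbf x|/2$. Hence $|I_b|=O_p(1/S_n)$. ∎
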